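# Contextual Bandits with a Confounder Inside the Link: Optimal Regret and a Computational Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiparametric contextual bandits model the treatment effect and leave the action-independent baseline arbitrary. Existing methods need that baseline to be additive, whereas the usual models for binary rewards place it inside a nonlinear link. We determine what is achievable in the latter case. For every link, the minimax regret with a $d$-dimensional linear effect, an adversarial baseline and arbitrary action sets is $\tilde\Theta(d\sqrt T)$. The upper bound holds even if the link is unknown and changes every round. This rate is attainable in polynomial time when the link is affine or exponential. For every other link, including the logistic, regret $\mathrm{poly}(d)\,T^{1-c}$ is impossible in polynomial time under standard assumptions on noisy parities, even with two actions.

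## 1 INTRODUCTION

Our subject is regret minimization in contextual bandits whose rewards contain an unmodeled, action-independent confounder. When the confounder is added to the treatment effect, the learner can remove it by centering actions at their known sampling probabilities. Carranza, Krishnamurthy and Athey (2023) built a general reduction on this fact. They showed that the excess risk of the $R$-loss, which is the variance of the model error under the learner's own action distribution, suffices to control regret.

For clicks, purchases or recoveries, the standard model is not additive. The mean reward has the form
$$\phi\big(b_t+\langle\theta^*,a\rangle\big),\tag{1}$$
where $\phi$ is a link such as the logistic function and $b_t$ is the baseline of the current unit. An arbitrary baseline now rescales and bends the reward differences, so centering no longer removes it. To our knowledge, two basic questions about (1) have been open. Is regret $\mathrm{poly}(d)\sqrt T$ possible with large action sets? Is sublinear regret possible in polynomial time, even with two actions?

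We answer the first question by centering *within strata of predicted reward*. This shows that the $R$-loss excess risk still controls regret when every candidate model has its own link. The resulting algorithm has regret $\tilde O(\kappa d\sqrt T)$, where $\kappa$ bounds the ratio between slopes of the link. The dependence on all three parameters is optimal up to logarithms.

The answer to the second question depends on the link. If $\phi'$ is an affine function of $\phi$, a modified $R$-learner attains regret $\tilde O(d\sqrt T)$ in polynomial time. Otherwise, a baseline with three possible values can hide a noisy parity problem. A polynomial-time learner with regret $\mathrm{poly}(d)T^{1-c}$ would then break two standard cryptographic assumptions.

### 1.1 Related Work

**Contextual Bandits.** Greenewald et al. (2017) and Krishnamurthy et al. (2018) study additive adversarial baselines, and the latter obtain $\tilde O(d\sqrt T)$ regret. Generalized linear bandits (Filippi et al., 2010; Faury et al., 2020) allow a link but model the whole reward. Single-index bandits (Kang et al., 2025; Dey et al., 2026) allow an unknown link that is fixed over time. EXP4 (Auer et al., 2002) applies to (1), but its regret grows as the square root of the number of actions, which can be exponential in $d$.

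The closest statistical result is that of Lattimore (2021), who proves $\tilde O(d\sqrt T)$ regret for time-varying *convex* ridge losses on a fixed convex body. Our links and action sets need not be convex. Grouping actions by their average value is an idea from that line of work (see also Bakhtiari et al., 2025). We also use the trace inequality of Russo and Van Roy (2016), and we choose estimators by optimization, following Lattimore and Szepesvári (2020).

**Treatment Effect Estimation.** Centering is due to Robinson (1988), and the $R$-learner to Nie and Wager (2021). It is classical that affine and exponential links are the *collapsible* ones, for which omitted covariates do not bias a randomized trial (Gail et al., 1984; Neuhaus and Jewell, 1993). Non-collapsibility distorts the size of an effect but not its sign, so it does not by itself prevent good decisions. We show that it makes them computationally hard. Our efficient algorithm combines known ingredients: g-estimation (Robins, 1994), online Newton steps (Hazan et al., 2007), and the large-action inverse gap weighting of Zhu et al. (2022).

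**Hardness of Learning.** Learning halfspaces to optimal error under Massart noise is hard (Chen et al., 2020; Diakonikolas et al., 2022). A bounded baseline is a much weaker adversary, since the signal must stay proportional to the margin, up to a factor that may be close to one. Daniely (2016) reduces $k$-XOR to agnostic halfspace learning through polynomials of degree about $\sqrt k$ that are accurate on typical inputs. We follow that template, and add decoys to obtain accuracy on *every* input.

## 2 PRELIMINARIES

**Learning Setting.** There are $T\ge2$ rounds. In round $t$, an adversary who knows the past chooses a context $x_t$, which determines the available actions, and a hidden nondecreasing function $\phi_t:[-1,1]\to\mathbb R$. The learner sees $x_t$, draws an action $a_t$, and receives $r_t\in[0,1]$ with conditional mean $\phi_t(g^*(x_t,a_t))$. The treatment effect model $g^*$ is fixed, unknown and $[-1,1]$-valued. Maxima over actions are assumed to be attained. The regret is
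$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[\max_a\phi_t(g^*(x_t,a))-\phi_t(g^*(x_t,a_t))\Big].$$
In a *linear instance*, the actions form a subset $\mathcal A_t$ of the unit ball of $\mathbb R^d$, and $g^*(x,a)=\langle\theta^*,a\rangle$ with $\|\theta^*\|\le1$.

**Reward Decomposition.** A *link* is a $C^1$ function $\phi:\mathcal J\to[0,1]$ on a compact interval, with $\phi'>0$. An instance *has link $\phi$* if $\phi_t(s)=\phi(b_t+s)$, where the hidden baseline satisfies $b_t+g^*(x_t,a)\in\mathcal J$ for all available $a$. The link is *collapsible* if
$$\phi'=\lambda\phi+\mu\quad\text{on }\mathcal J\text{, for some constants }\lambda,\mu.\tag{2}$$
Equivalently, $\phi$ is affine or has the form $c_1+c_2e^{\lambda s}$. The logistic, probit and complementary log-log links are not collapsible on any interval.

Our statistical bound needs less structure. For $\kappa\ge1$, an instance is *$\kappa$-regular* if for each $t$ there is $\omega_t\in[0,\kappa]$ such that all difference quotients of $\phi_t$ lie in $[\omega_t/\kappa,\omega_t]$. After extending $\phi$ linearly beyond $\mathcal J$, every instance with link $\phi$ is $\kappa$-regular for $\kappa=\max\{\max\phi'/\min\phi',\ \max\phi'\}$.

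**Noisy Parities.** Fix $\rho\in(0,1)$. We are given independent samples $(\alpha,y)\in\mathbb F_2^n\times\{\pm1\}$. Either $y$ is an independent uniform sign, or $y$ equals $(-1)^{\langle\zeta,\alpha\rangle}$ times an independent sign of mean $\rho$, for a secret $\zeta$. The task is to decide which, with success probability $2/3$. In *LPN* (learning parity with noise), $\alpha$ is uniform. In *$k$-sparse LPN*, it is uniform among vectors of weight $k$ (Alekhnovich, 2003).

The best known algorithm for LPN takes time $2^{O(n/\log n)}$ (Blum et al., 2003). Known polynomial-time algorithms for $k$-sparse LPN need about $n^{k/2}$ samples, in line with sum-of-squares lower bounds (Kothari et al., 2017).

**Additional Notation.** We write $e_j$ for a standard basis vector and $\sigma$ for the logistic function. The expectation $\mathbb E_t$ conditions on the past and on $(x_t,\phi_t)$. We set $L=1+\lceil\log_2(2\kappa T)\rceil$. Polynomial time means polynomial in $d$, $T$ and $\max_t|\mathcal A_t|$. As usual, projections onto a ball are treated as exact.

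## 3 CENTERING UNDER A LINK

This section states the four facts behind our results. Their proofs are in Appendix A.

### 3.1 $R$-loss Excess Risk and Regret

At a single context with action distribution $q$, the $R$-loss excess risk between reward vectors $f$ and $f'$ is (Carranza et al., 2023, Proposition 1)
$$\mathcal E_q(f,f')=\mathbb E_{j\sim q}\langle e_j-q,f-f'\rangle^2=\mathrm{Var}_{j\sim q}(f_j-f'_j).$$

Consider $N$ models with a positive probability vector $q$. Let $s_{ij}\in[-1,1]$ be the effect that model $i$ assigns to the greedy action of model $j$, so that $s_{ii}=\max_j s_{ij}$. Let $\mathcal F_i$ be the set of $f\in\mathbb R^N$ with $\langle q,f\rangle=0$ such that, for some $\omega\in[0,\kappa]$,
$$\tfrac{\omega}{\kappa}(s_{ij}-s_{il})\le f_j-f_l\le\omega(s_{ij}-s_{il})\quad\text{whenever }s_{ij}\ge s_{il}.\tag{3}$$
This is a polytope containing $0$. It consists of the centered reward vectors compatible with model $i$. For $f\in\mathcal F_i$, the coordinate $f_i$ is the regret of sampling from $q$.

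**Proposition 1.** *Suppose the matrix $(s_{ij})$ has rank at most $d$. For any $f^i\in\mathcal F_i$, $i\le N$, with average $\bar f=\sum_iq_if^i$,*
$$\sum_iq_if^i_i\le17\kappa\sqrt{dL\sum_iq_i\,\mathcal E_q(f^i,\bar f)}+\frac1{4T}.$$

The reward matrix $(f^i_j)$ can have full rank, so the usual linear argument does not apply. The proof compares each action with others of nearly the same value of $\bar f$. Such differences cancel $\bar f$, and (3) converts them into differences of the low-rank effects.

### 3.2 Centered Instruments

Call $Z\in\mathbb R^{N\times N}$ *centered* if $\sum_jq_jZ_{ij}=0$ for all $i$ and $\sum_iq_iZ_{ij}=0$ for all $j$. After playing the greedy action of $j\sim q$, we estimate the regret against model $i$ by $rZ_{ij}$. The first condition removes any additive shift of the rewards, as in the $R$-learner. The worst-case downward bias of this estimate, and a bound on its second moment, are
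$$B_i=\max_{f\in\mathcal F_i}\Big(f_i-\sum_jq_jZ_{ij}f_j\Big)\ge0,\qquad V_i=\sum_jq_jZ_{ij}^2.$$

**Proposition 2.** *Under the rank condition of Proposition 1, for every $\eta>0$,*
$$\min_{Z\text{ centered}}\ \sum_iq_i(B_i+\eta V_i)\le289\,\eta\kappa^2dL+\frac1{4T}.\tag{4}$$

### 3.3 An Online $R$-learner for Collapsible Links

Suppose (2) holds, and extend $\phi$ to $\mathbb R$ as a solution of (2). Then $\phi'>0$ everywhere, and
$$U(\phi(z),s)=\phi(z-s),\qquad\text{where }U(r,s)=e^{-\lambda s}r-\mu\int_0^se^{-\lambda v}\,dv.$$
Since $U$ is affine in $r$, it removes a hypothesized effect from a *noisy* reward without bias. Let $\beta$ be the minimum of $\phi'$ on $\mathcal J+[-1,1]$, and let $H$ be the maximum of $|U|$ on $[0,1]\times[-1,1]$.

Suppose $a_t$ is drawn from a distribution $p_t$ with mean $\bar a_t$ and covariance $\Sigma_t$. Starting from $\theta_1=0$, define
$$v_t=(a_t-\bar a_t)\,U(r_t,\langle\theta_t,a_t\rangle),\qquad\Lambda_t=I+\beta\sum_{s\le t}\Sigma_s,\qquad\theta_{t+1}=\Pi_t(\theta_t+\Lambda_t^{-1}v_t),\tag{5}$$
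where $\Pi_t$ projects onto the unit ball in the $\Lambda_t$-norm.

**Proposition 3.** *In a linear instance with a collapsible link, for any adaptive choice of the $p_t$, the cumulative $R$-loss excess risk satisfies*
$$\mathbb E\sum_{t=1}^T\mathrm{Var}_{a\sim p_t}\langle\theta^*-\theta_t,a\rangle\le\frac1\beta+\frac{H^2}{\beta^2}\,d\log(1+\beta T).$$

### 3.4 What the Baseline Can Do Otherwise

For any other link, a random baseline can change the size of the effect while leaving the control reward unchanged.

**Proposition 4.** *Let $\phi$ be a non-collapsible link. There are rationals $m,\delta\in(0,1)$ and $w,s_0>0$, and a three-point set $\mathcal B$ with $\mathcal B+[-s_0,s_0]\subseteq\mathcal J$, with the following property. Whenever $0<|s|\le s_0$ and $|\tau-ws|\le\delta w|s|$, some distribution of $b$ on $\mathcal B$ satisfies*
$$\mathbb E\,\phi(b)=m,\qquad\mathbb E\,\phi(b+s)=m+\tau.$$

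## 4 ALGORITHMS

**Algorithm 1 (Centered Exponential Weights).** The inputs are models $g_1,\dots,g_N$, the bound $\kappa$, and a rate $\eta$. Start with $q$ uniform. In round $t$:

1. Compute $\hat a_i\in\arg\max_ag_i(x_t,a)$ and $s_{ij}=g_i(x_t,\hat a_j)$.
2. Find a minimizer $Z$ of (4), with its values $B_i$ and $V_i$.
3. Draw $j_t\sim q$, play $\hat a_{j_t}$, and observe $r_t$.
4. Set $X_i=\eta r_tZ_{ij_t}$ and $Y_i=\min\{1,\eta(B_i+\eta V_i)\}$. Multiply each $q_i$ by $W_i=(1+X_i+X_i^2)e^{Y_i}$, and renormalize.

**Bias Correction.** The bonus $Y_i$ protects the true model from the bias and variance of its estimate. Proposition 2 makes the average bonus small. The algorithm never estimates a link or a baseline.

**Algorithm 2 (Link-Adjusted Inverse Gap Weighting).** The inputs are a collapsible link and $\gamma>0$. In round $t$:

1. Let $\hat a$ maximize $\langle\theta_t,a\rangle$ over the finite set $\mathcal A_t$. Set $\Delta(a)=\langle\theta_t,\hat a-a\rangle$ and $\tilde a=(a-\hat a)/\sqrt{d+\gamma\Delta(a)}$.
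2. Find a distribution $\nu$ on $\mathcal A_t$ such that $\langle u,\tilde a\rangle^2\le2d\,\mathbb E_{a'\sim\nu}\langle u,\tilde a'\rangle^2$ for all $a\in\mathcal A_t$ and $u\in\mathbb R^d$.
3. Set $p_t(a)=\dfrac{d\,\nu(a)}{2(d+\gamma\Delta(a))}$ for $a\ne\hat a$, and give the remaining mass to $\hat a$.
4. Play $a_t\sim p_t$ and update by (5).

**Computation.** Step 2 asks for a 2-approximate optimal design, which can be found in polynomial time (Todd, 2016). Hence Algorithm 2 runs in polynomial time.

## 5 MAIN RESULTS

The first result covers general classes of treatment effect models.

**Theorem 1.** *Let $g_1,\dots,g_N$ be $[-1,1]$-valued models such that the matrix $(g_i(x,a))_{i,a}$ has rank at most $d$ for each $x$. Suppose some $g_i$ is uniformly within $1/(\kappa T^2)$ of $g^*$. On every $\kappa$-regular instance, Algorithm 1 with $\eta=\frac1{45\kappa}\sqrt{\frac{2+\log N}{dLT}}$ satisfies*
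$$\mathrm{Reg}(T)\le90\kappa\sqrt{dLT(2+\log N)}+2.$$
*On linear instances, a net of the unit ball of size $N\le(3\kappa T^2)^d$ gives $\mathrm{Reg}(T)=O(\kappa d\sqrt T\log(\kappa T))$.*

**Example 1 (Logistic rewards).** Let $\phi_t(s)=\sigma(b_t+Ss)$, where $S$ is the scale of the effects. Since $\log\sigma'$ is 1-Lipschitz, the instance is $e^{2S}$-regular for arbitrary, even unbounded, baselines. For constant $S$ the regret is $O(d\sqrt T\log T)$.

**Theorem 2.** *In each of the following cases, every algorithm suffers the stated regret on some linear instance.*

*(a) For any link $\phi$ and $T\ge d^2$: regret $c_\phi d\sqrt T$, with $c_\phi>0$, on an instance with link $\phi$.*

*(b) For $d\ge64$ and $\kappa^2d^2\le T\le e^{d/16}$: regret $\kappa d\sqrt T/128$ on a $\kappa$-regular instance.*

*(c) For $d\ge64$, $S\ge2$ and $e^Sd^2\le T\le e^{d/16}$: regret $e^{S/2}d\sqrt T/(640S)$ in Example 1.*

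Part (a) is the familiar linear bandit bound. With Theorem 1, it shows that the minimax regret is $\tilde\Theta(d\sqrt T)$ for every fixed link. Part (c) separates our model from ordinary logistic bandits, where the exponential dependence on $S$ can be confined to a lower-order term (Faury et al., 2020).

The next two results determine when low regret is attainable efficiently.

**Theorem 3.** *On linear instances with a collapsible link $\phi$ and finite action sets, Algorithm 2 with $\gamma=\sqrt{T/\log T}$ satisfies $\mathrm{Reg}(T)\le C_\phi\,d\sqrt{T\log T}$.*

**Theorem 4.** *Let $\phi$ be a non-collapsible link, and let $C,c>0$. Suppose a polynomial-time algorithm has $\mathrm{Reg}(T)\le Cd^CT^{1-c}$ on all two-action linear instances with link $\phi$ in which the pairs $(x_t,b_t)$ are i.i.d. Then both of the following hold for every fixed $\rho\in(0,1)$.*

*(a) There is $C'$ such that, for every sufficiently large even $k$, $k$-sparse LPN is solvable in polynomial time from $n^{C'\sqrt k}$ samples.*

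*(b) LPN is solvable in time $2^{O(n^{2/3})}$.*

**Corollary 1.** *Assume that at least one of (a) and (b) is false for some $\rho$. Then a link admits a polynomial-time algorithm with regret $\mathrm{poly}(d)\,T^{1-c}$ on linear instances, for some $c>0$, if and only if it is collapsible.*

Least squares, logistic regression and $R$-loss minimization are all tractable for linear classes. Under the same assumption, no efficient reduction to these oracles can therefore achieve such regret for the logistic link.

**Limitations.** The hardness result is conditional, and its instances are high-dimensional with carefully designed contexts. Natural context distributions may be easier. Our upper bounds hold in expectation and require a known horizon. In Example 1, the constant in the exponent of $S$ remains between $1/2$ and $2$.

## 6 EXTENSIONS

**Confounders Determined by the Context.** Theorem 4 persists if the algorithm need only handle $b_t=h^*(x_t)$ for a fixed unknown function $h^*$. Append to each context a uniform tag from a set of size $T^3$. Draw $h^*$ independently at each tagged context, from the baseline distribution used in Appendix D. Unless a tag repeats, which has probability at most $1/T$, the interaction is unchanged. The regret, averaged over $h^*$, changes by at most one.

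**Subexponential Time.** The reduction runs the bandit algorithm once. An algorithm with running time $\exp((dT)^{o(1)})$ would therefore solve the sparse problem in Theorem 4(a) in time $\exp(n^{o(1)})$.

## 7 CONCLUSION

The $R$-loss excess risk remains a sufficient measure of error when the confounder sits inside a link, and it yields the optimal regret for every link. Computation is different. Under standard assumptions, the classical distinction between collapsible and non-collapsible links is exactly the boundary of polynomial-time learning. It would be useful to identify conditions on the contexts that restore tractability for logistic rewards.

## A PROPERTIES OF CENTERING

### A.1 Proof of Proposition 1

Let $i,j$ be independent with law $q$. Define
$$D_{ij}=f^i_j-\bar f_j,\qquad\|D\|^2=\mathbb ED_{ij}^2,\qquad A=\mathbb E|D_{ii}|.$$
Each $f^i$, and hence $\bar f$, has $q$-mean zero. Thus $\|D\|^2=\sum_iq_i\mathcal E_q(f^i,\bar f)$ and $\sum_iq_if^i_i=\mathbb ED_{ii}\le A$. It suffices to bound $A$. Let $\omega_i$ be a value of $\omega$ for which $f^i$ satisfies (3).

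*Step 1: the spread of $\bar f$.* Since $s_{ii}\ge s_{ij}$, we have $f^i_j\le f^i_i$. This gives $\bar f_j-\bar f_i\le|D_{ii}|+|D_{ij}|$. By Jensen's inequality and symmetry,
$$\mathbb E|\bar f_j|\le\mathbb E|\bar f_j-\bar f_i|=2\,\mathbb E(\bar f_j-\bar f_i)_+\le2A+2\|D\|.\tag{6}$$

*Step 2: strata.* By (3), $|\bar f_j|\le2\kappa$. Put $R_\ell=2^\ell/T$. The sets
$$I_0=\{j:|\bar f_j|\le R_0\},\qquad I_\ell=\{j:R_{\ell-1}<|\bar f_j|\le R_\ell\}\quad(1\le\ell<L)$$
partition the indices. Fix a nonempty $I_\ell$ and let $P_\ell=q(I_\ell)$. Write $\mathbb E_\ell$ and $\|\cdot\|_\ell$ for the expectation and $L^2$ norm when $i,j$ are independent with the conditional law $q^\ell=q(\cdot\mid I_\ell)$.

Cut $[-R_\ell,R_\ell]$ into $n=\lceil32\kappa\sqrt d\rceil$ intervals of length $\varepsilon=2R_\ell/n$. A *stratum* consists of the indices in $I_\ell$ whose value of $\bar f$ lies in one interval. Given an index $j$, let $j'$ be a fresh draw from $q$ conditioned on the stratum of $j$, and let $\mathbb E'$ average over this draw. Then $|\bar f_j-\bar f_{j'}|\le\varepsilon$. Moreover, $j'$ has law $q^\ell$ if $j$ does.

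*Step 3: centering within strata.* For $i,j\in I_\ell$, define
$$C_{ij}=\omega_i\big(s_{ij}-\mathbb E's_{ij'}\big).$$
The columns of $C$ are linear combinations of the columns of $(\omega_is_{ij})$, so $C$ has rank at most $d$. The left inequality in (3) gives
$$|C_{ij}|\le\kappa\,\mathbb E'|f^i_j-f^i_{j'}|\le\kappa\big(|D_{ij}|+\mathbb E'|D_{ij'}|+\varepsilon\big).$$
By the triangle and Jensen inequalities, $\|C\|_\ell\le\kappa(2\|D\|_\ell+\varepsilon)$. On the diagonal we have $s_{ii}\ge s_{ii'}$, so the right inequality in (3) gives
$$C_{ii}\ge\mathbb E'|f^i_i-f^i_{i'}|\ge|D_{ii}|-\mathbb E'|D_{ii'}|-\varepsilon.$$

The trace of a matrix of rank at most $d$ is at most $\sqrt d$ times its Frobenius norm. Applied to $\big((q^\ell_iq^\ell_j)^{1/2}C_{ij}\big)$, this yields $\mathbb E_\ell C_{ii}\le\sqrt d\,\|C\|_\ell$. Summing over the nonempty strata $G$ and using Cauchy–Schwarz twice, we also get
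$$\mathbb E_\ell\mathbb E'|D_{ii'}|=\sum_G\frac{\sum_{i,j\in G}q^\ell_iq^\ell_j|D_{ij}|}{q^\ell(G)}\le\sum_G\Big(\sum_{i,j\in G}q^\ell_iq^\ell_jD_{ij}^2\Big)^{1/2}\le\sqrt n\,\|D\|_\ell.$$
Since $32\kappa\sqrt d\le n\le33\kappa\sqrt d$, these bounds combine to give
$$\mathbb E_\ell|D_{ii}|\le(\sqrt n+2\kappa\sqrt d)\|D\|_\ell+(1+\kappa\sqrt d)\varepsilon\le8\kappa\sqrt d\,\|D\|_\ell+R_\ell/8.\tag{7}$$

*Step 4: summing over scales.* We have $\sum_\ell P_\ell^2\|D\|_\ell^2\le\|D\|^2$, so $\sum_\ell P_\ell\|D\|_\ell\le\sqrt L\|D\|$. By (6),
$$\sum_\ell P_\ell R_\ell\le1/T+2\,\mathbb E|\bar f_j|\le1/T+4A+4\|D\|.$$
Multiplying (7) by $P_\ell$ and summing,
$$A\le8\kappa\sqrt{dL}\,\|D\|+\tfrac1{8T}+\tfrac12A+\tfrac12\|D\|.$$
Hence $A\le17\kappa\sqrt{dL}\,\|D\|+1/(4T)$. ∎

### A.2 Proof of Proposition 2

Give matrices the inner product $\langle Z,M\rangle_q=\sum_{ij}q_iq_jZ_{ij}M_{ij}$. The objective in (4) is the maximum of
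$$\sum_iq_iM_{ii}-\langle Z,M\rangle_q+\eta\|Z\|_q^2$$
over matrices $M$ whose $i$th row lies in $\mathcal F_i$. This expression is convex in $Z$ and affine in $M$, and $M$ ranges over a compact convex set. Sion's minimax theorem therefore lets us exchange the two optimizations. The minimum over $Z$ is attained by coercivity.

Fix $M$, and let $D$ be its residual matrix from A.1. Then $D$ is centered, and $\langle Z,M\rangle_q=\langle Z,D\rangle_q$ for every centered $Z$. The inner minimum occurs at $Z=D/(2\eta)$ and equals $\sum_iq_iM_{ii}-\|D\|^2/(4\eta)$. By Proposition 1, this is at most
$$17\kappa\sqrt{dL}\,\|D\|-\frac{\|D\|^2}{4\eta}+\frac1{4T}\le289\eta\kappa^2dL+\frac1{4T}.\qquad∎$$

### A.3 Proof of Proposition 3

Put $u_t=\theta^*-\theta_t$. Given $a_t$, the mean of $U(r_t,\langle\theta_t,a_t\rangle)$ is $\phi(b_t+\langle u_t,a_t\rangle)$, whose argument lies in $\mathcal J+[-1,1]$. Writing the covariance with two independent copies of $a$ shows that
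$$\mathbb E_t\langle v_t,u_t\rangle=\mathrm{Cov}_{a\sim p_t}\big(\langle u_t,a\rangle,\ \phi(b_t+\langle u_t,a\rangle)\big)\ge\beta\|u_t\|_{\Sigma_t}^2.$$
By concavity of $\log\det$,
$$\mathbb E_t\|v_t\|^2_{\Lambda_t^{-1}}\le H^2\,\mathrm{tr}(\Lambda_t^{-1}\Sigma_t)\le\frac{H^2}\beta\log\frac{\det\Lambda_t}{\det\Lambda_{t-1}}.$$
Since the projection is nonexpansive,
$$\|u_{t+1}\|^2_{\Lambda_t}\le\|u_t\|^2_{\Lambda_{t-1}}+\beta\|u_t\|^2_{\Sigma_t}-2\langle v_t,u_t\rangle+\|v_t\|^2_{\Lambda_t^{-1}}.$$
Taking expectations and summing gives
$$\beta\,\mathbb E\sum_t\|u_t\|^2_{\Sigma_t}\le1+\frac{H^2}{\beta}\,\mathbb E\log\det\Lambda_T.$$
Finally, $\Sigma_t\preceq I$ implies $\log\det\Lambda_T\le d\log(1+\beta T)$. ∎

### A.4 Proof of Proposition 4

Consider the curve $b\mapsto(\phi(b),\phi'(b))$ on the interior of $\mathcal J$. It lies on no vertical line, because $\phi$ is strictly increasing. It lies on no other line, because (2) fails. Choose $b^{(1)}<b^{(2)}<b^{(3)}$ with non-collinear images. This condition is open, so we may take $m=\phi(b^{(2)})\in(0,1)$ rational.

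Let $\nu_0$ be the point mass at $b^{(2)}$. Let $\nu_1$ be the distribution on $\{b^{(1)},b^{(3)}\}$ under which $\phi$ has mean $m$. By non-collinearity, the positive numbers $w_l=\mathbb E_{\nu_l}\phi'$, $l=0,1$, are different. Choose $w$ and $\delta$ so that the interval $[w(1-\delta),w(1+\delta)]$ lies strictly between them.

The quotients $w_l(s)=(\mathbb E_{\nu_l}\phi(b+s)-m)/s$ tend to $w_l$ as $s\to0$. For small $s_0$ and $0<|s|\le s_0$, the interval therefore lies between $w_0(s)$ and $w_1(s)$. So $\tau/s$ is a convex combination of these two numbers. The same combination of $\nu_0$ and $\nu_1$ is the required distribution. ∎

## B ALGORITHM ANALYSIS

### B.1 Per-round Properties of Algorithm 1

Let $\Gamma$ denote the right side of (4). Let $\mathrm{reg}_t\in[0,1]$ be the conditional expected regret of round $t$.

**Lemma 1.** $\mathbb E_t\log\sum_iq_iW_i\le7\eta\Gamma$.

*Proof.* For $Y\in[0,1]$ we have $e^Y\le1+2Y$. Also $0<1+X+X^2\le\frac32(1+X^2)$. Hence $W_i\le1+X_i+4X_i^2+3Y_i$. Centering gives $\sum_iq_iX_i=0$, and $\mathbb E_tX_i^2\le\eta^2V_i$. Therefore
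$$\mathbb E_t\sum_iq_iW_i\le1+7\eta\sum_iq_i(B_i+\eta V_i).$$
Apply Proposition 2 and $\log z\le z-1$. ∎

**Lemma 2.** *If $\eta\le1/2$ and $g_i$ is within $1/(\kappa T^2)$ of $g^*$, then $\mathbb E_t\log W_i\ge\eta\,\mathrm{reg}_t-2/T^2$.*

*Proof.* If $Y_i=1$, then $\log W_i\ge1+\log\frac34>\frac12\ge\eta\,\mathrm{reg}_t$.

Otherwise $Y_i=\eta B_i+\eta^2V_i<1$. For all real $X$ we have $\log(1+X+X^2)\ge X-X^2$. Indeed, for $X\ge-\frac12$ this already holds for $\log(1+X)$. For $X<-\frac12$, the right side is below $-\frac34<\log\frac34$. It follows that
$$\mathbb E_t\log W_i\ge\mathbb E_tX_i+\eta B_i.$$

Let $f^*_j=\phi_t(g^*(x_t,\hat a_j))$ and $f_j=\phi_t(s_{ij})$. Since $\phi_t$ is $\kappa$-Lipschitz and $\hat a_i$ maximizes $g_i$,
$$|f_j-f^*_j|\le T^{-2},\qquad f_i-\langle q,f\rangle\ge\mathrm{reg}_t-2T^{-2}.$$
The vector $f-\langle q,f\rangle\mathbf 1$ belongs to $\mathcal F_i$, and row $i$ of $Z$ has $q$-mean zero. Thus $B_i\ge f_i-\langle q,f\rangle-\sum_jq_jZ_{ij}f_j$. Since $\mathbb E_tX_i=\eta\sum_jq_jZ_{ij}f^*_j$, Cauchy–Schwarz gives
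$$\mathbb E_tX_i+\eta B_i\ge\eta\,(\mathrm{reg}_t-2T^{-2})-\eta\sqrt{V_i}\,T^{-2}.$$
The claim follows from $2\eta\le1$ and $\eta\sqrt{V_i}\le1$. ∎

### B.2 Proof of Theorem 1

If $\eta>1/2$, the stated bound exceeds $T$ and there is nothing to prove. Otherwise, let $i$ be as in Lemma 2. In each round, $\log q_i$ increases by $\log W_i-\log\sum_lq_lW_l$. Its total increase is at most $\log N$. Lemmas 1 and 2 give
$$\eta\,\mathrm{Reg}(T)-2/T-7\eta T\Gamma\le\log N.$$
Since $7\cdot289\le45^2$,
$$\mathrm{Reg}(T)\le\frac{2+\log N}\eta+45^2\eta\kappa^2dLT+2.$$
Substituting $\eta$ completes the proof. ∎

### B.3 Proof of Theorem 3

Fix a round with optimal action $a^*$. Put $u=\theta^*-\theta_t$ and $Q=\mathbb E_{a\sim p_t}\langle u,a-\hat a\rangle^2$. The definition of $p_t$ gives
$$p_t(\hat a)\ge\tfrac12,\qquad\mathbb E_{p_t}\Delta(a)\le\tfrac d{2\gamma},\qquad Q=\tfrac d2\,\mathbb E_\nu\langle u,\tilde a\rangle^2.$$
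Writing the variance with two independent copies shows that $\|u\|^2_{\Sigma_t}\ge p_t(\hat a)Q\ge Q/2$. By the design property and the AM–GM inequality,
$$\langle u,a^*-\hat a\rangle\le2\sqrt{(d+\gamma\Delta(a^*))Q}\le\frac d\gamma+\Delta(a^*)+\gamma Q.$$
Also $\langle u,\hat a-\bar a_t\rangle\le\sqrt Q\le\frac1{4\gamma}+\gamma Q$. Hence
$$\langle\theta^*,a^*-\bar a_t\rangle=\mathbb E_{p_t}\Delta(a)-\Delta(a^*)+\langle u,a^*-\bar a_t\rangle\le\frac{2d}\gamma+4\gamma\|u\|^2_{\Sigma_t}.$$
The regret of the round is at most $\max_{\mathcal J}\phi'$ times the left side. Sum over rounds, apply Proposition 3, and substitute $\gamma$. ∎

## C STATISTICAL LOWER BOUNDS

Let the action set be $\{\pm1/\sqrt d\}^d$, and draw $\vartheta$ uniformly from it. Rewards are Bernoulli with mean $\chi(\langle\vartheta,a\rangle)$. It suffices to bound the average regret of deterministic algorithms. Let $\mathsf I$ be the mutual information between $\vartheta$ and the history.

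The use of a log-Sobolev inequality below follows Aras et al. (2019). The nearly flat links resemble the burn-in constructions of Rajaraman et al. (2024).

**Lemma 3.** *If $\chi$ is $\ell$-Lipschitz and $\chi(1-\chi)\ge v>0$, then $\mathsf I\le2T\ell^2/(vd)$.*

*Proof.* The log-Sobolev inequality on the cube (Gross, 1975) states that
$$\mathrm{Ent}(F^2)\le\tfrac12\sum_l\mathbb E\big(F(\vartheta)-F(\vartheta^l)\big)^2,$$
where $\vartheta^l$ has coordinate $l$ flipped. Apply it to $F(\vartheta)=\sqrt{P_\vartheta(h)}$ and sum over histories $h$. The left sides sum to $\mathsf I$. Squared Hellinger distance is at most KL divergence, so $\mathsf I\le\frac12\sum_l\mathbb E\,\mathrm{KL}(P_\vartheta\|P_{\vartheta^l})$. A flip changes each mean reward by at most $2\ell/d$. By the chain rule, each divergence is at most $T(2\ell/d)^2/v$. ∎

**Lemma 4.** *Let $d\ge64$, $T\le e^{d/16}$ and $\ell=d/(32\sqrt T)$. Suppose $\chi:[-1,1]\to[\frac14,\frac34]$ is nondecreasing, and $\ell$-Lipschitz on $[-1,\frac12]$. Then the average regret is at least $T(\chi(1)-\chi(\frac12))/2$.*

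*Proof.* Let $E$ be the event that $\langle\vartheta,a_t\rangle>\frac12$ for some $t$. Its probability is unchanged if $\chi(s)$ is replaced by $\chi(\min\{s,\frac12\})$, because the two interactions agree until $E$ occurs. For the modified function, Lemma 3 gives $\mathsf I\le d/96$.

If $\vartheta$ were independent of the history, Hoeffding's inequality would bound the probability of $E$ by $Te^{-d/8}\le e^{-d/16}$. Fano's inequality therefore gives
$$\Pr(E)\le\frac{\mathsf I+\log2}{d/16}<\frac12.$$
Outside $E$, every round has regret at least $\chi(1)-\chi(\frac12)$. ∎

**Proof of Theorem 2.** (a) Fix the baseline $b$ at the midpoint of $\mathcal J$. Take $\theta^*=\varepsilon\vartheta$ with $\varepsilon=c_0d/\sqrt T$, so that $\chi(s)=\phi(b+\varepsilon s)$. For small $c_0$ depending only on $\phi$, the instance is valid and Lemma 3 gives $\mathsf I\le d/8$.

For fixed $a$, the variable $\langle\vartheta,a\rangle$ is sub-Gaussian with variance proxy $1/d$. The Donsker–Varadhan inequality then gives $\mathbb E\langle\vartheta,a_t\rangle\le\sqrt{2\mathsf I/d}\le\frac12$. So each round has expected regret at least $\frac\varepsilon2\min\phi'$.

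(b) Take $\theta^*=\vartheta$ and $\chi(s)=\frac12+\ell s+(\kappa-1)\ell(s-\frac12)_+$. The instance is $\kappa$-regular, and $\kappa\ell\le1/32$. Lemma 4 gives regret at least $T\kappa\ell/4$.

(c) Take $\theta^*=\vartheta$ and $\omega=\ell e^{S/2}/(2S)\le1/128$. Draw the baselines independently, equal to $-S$ with probability $\omega$ and uniform on $\{\pm M\}$ otherwise. The observations and the expected regret are those of
$$\chi(s)=\omega\,\sigma(S(s-1))+\tfrac{1-\omega}2\big(\sigma(Ss+M)+\sigma(Ss-M)\big).$$
On $[-1,\frac12]$, the first term has slope at most $\omega Se^{-S/2}=\ell/2$. As $M\to\infty$, the second term tends to $(1-\omega)/2$ and its slope tends to zero, uniformly on $[-1,1]$. So Lemma 4 applies for large $M$. Finally, $\chi(1)-\chi(\frac12)\ge\omega(\frac12-\sigma(-1))\ge\omega/5$, which gives regret at least $T\omega/10$. ∎

## D COMPUTATIONAL LOWER BOUND

Fix $m,w,\delta,s_0$ from Proposition 4, and the algorithm assumed in Theorem 4. Implicit constants depend only on these.

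### D.1 From Low Regret to a Test

Let $n,k\ge2$ and $\pi\in(0,1]$. Consider a finitely supported law of $(z,y)\in\mathbb R^n\times\{\pm1\}$ with $\|z\|\le1$. Call it *null* if $y$ is an independent uniform sign. Call it *planted* if there is $\xi$ with $\|\xi\|\le n$ such that every $z$ in the support is of one of two kinds:

- *special*: $|\langle\xi,z\rangle|=1$ and $\mathbb E[y\mid z]=\rho$;
- *ordinary*: $|\langle\xi,z\rangle|\le1-1/k$ and $|\mathbb E[y\mid z]|\le\rho\delta/8$;

and special points have total probability at least $\pi$.

**Lemma 5.** *Planted and null laws can be distinguished, with success probability $2/3$, using time and samples $(n^{\sqrt k}/(\rho\pi))^{O(1)}$.*

*Proof.* *Step 1: a polynomial.* We use Chebyshev polynomials $\mathsf T_D$, as in Nisan and Szegedy (1994). Let $D$ be the least even integer with $D^2\ge8k/\delta$, and define
$$P(u)=1-2\,\frac{\mathsf T_D\big(\frac k{k-1}u\big)}{\mathsf T_D\big(\frac k{k-1}\big)}=\sum_{l=0}^Dc_lu^l.$$
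We have $|\mathsf T_D|\le1$ on $[-1,1]$, and $\mathsf T_D(1+v)\ge1+D^2v$ for $v\ge0$. Hence $P(\pm1)=-1$, and $|P(u)-1|\le\delta/4$ for $|u|\le1-1/k$. By the Chebyshev recurrence, the absolute coefficients of $\mathsf T_D$ sum to at most $3^D$. Thus $\sum_l|c_l|\le3\cdot6^D$.

*Step 2: a bandit instance.* Suppose the law is planted. Set
$$\varepsilon=\min\Big\{\frac{s_0}2,\ \frac{\rho\min(m,1-m)}{3w},\ \frac1{3(D+1)(6n)^D}\Big\},$$
$$a(z)=\frac1{D+1}\big(z^{\otimes l}\big)_{l=0}^D,\qquad\theta^*=\varepsilon(D+1)\big(c_l\,\xi^{\otimes l}\big)_{l=0}^D.$$
Both vectors have norm at most one and dimension $d\le(D+1)n^D$. In each round, draw $z$ and offer the actions $\{0,a(z)\}$. The effect of the nonzero action is
$$s(z)=\langle\theta^*,a(z)\rangle=\varepsilon P(\langle\xi,z\rangle).$$

Define $\tau(z)=w\varepsilon(1-2\,\mathbb E[y\mid z]/\rho)$. At special points, $s=-\varepsilon$ and $\tau=ws$. At ordinary points, $s/\varepsilon$ and $\tau/(w\varepsilon)$ both lie within $\delta/4$ of one. In either case, $0<|s|\le s_0$ and $|\tau-ws|\le\delta w|s|$.

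Draw the baseline from the distribution that Proposition 4 assigns to $(s(z),\tau(z))$, and use Bernoulli rewards. This is a two-action i.i.d. linear instance with link $\phi$. Given $z$, the two actions have mean rewards $m$ and $m+\tau(z)$.

The optimal action is $0$ exactly at special points. Given $z_t$ and the past, the learner's choice is independent of $b_t$. Each wrong choice therefore costs $|\tau(z_t)|\ge w\varepsilon/2$ in conditional expectation. The number $N_{\rm err}$ of wrong choices satisfies
$$\mathbb EN_{\rm err}\le\frac{2Cd^CT^{1-c}}{w\varepsilon}.$$
Choose $T=(n^{\sqrt k}/(\rho\pi))^{O(1)}$ so that this is at most $\pi T/40$ and $T\ge200/(\rho\pi)^2$.

*Step 3: simulation without $\xi$.* Given a sample $(z_t,y_t)$, offer $\{0,a(z_t)\}$. For action $0$, return a Bernoulli reward with mean $m$. For the other action, return one with mean $m+w\varepsilon(1-2y_t/\rho)$, which lies in $[0,1]$ by the choice of $\varepsilon$.

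The action is chosen before $y_t$ is used. In the planted case, the contexts, actions and rewards therefore have exactly the law of Step 2. If the algorithm exceeds its time bound or returns an invalid action, we answer "null".

*Step 4: the test.* Let $F=\sum_ty_t\mathbf 1\{a_t=0\}$, and answer "planted" if $F\ge\rho\pi T/4$. Let $\bar F=\sum_t\mathbb E[y_t\mid z_t]\mathbf 1\{a_t=0\}$. Then $F-\bar F$ is a sum of martingale differences with total variance at most $T$. By Chebyshev's inequality, $|F-\bar F|<\rho\pi T/4$ with probability at least $0.92$.

In the null case $\bar F=0$, so the test is correct with at least that probability.

In the planted case, $\bar F\ge\rho(N_{\rm sp}-N_{\rm err})$, where $N_{\rm sp}$ counts the special rounds. By Markov's inequality, $N_{\rm err}\le\pi T/4$ with probability at least $0.9$. By Chebyshev's inequality, $N_{\rm sp}\ge3\pi T/4$ with probability at least $0.98$. On these events $\bar F\ge\rho\pi T/2$. So the test is correct with probability at least $0.8$. ∎

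### D.2 Proof of Theorem 4(a)

Let $k\ge8/\delta$ be even, and write the secret as $\xi=((-1)^{\zeta_i})_{i\le n}$. Transform each $k$-sparse sample as follows.

1. Add to its $k$ indices another $k$ distinct decoy indices, chosen uniformly from the rest.
2. Shuffle the list uniformly to obtain $i_1,\dots,i_{2k}$. Let $G$ be the set of positions of the genuine indices.
3. Draw uniform signs $\varsigma_1,\dots,\varsigma_{2k}$. Multiply the label by $\prod_{j\in G}\varsigma_j$, and set $z=\frac1{2k}\sum_j\varsigma_je_{i_j}$.

Random labels yield a null law. For parity labels, put $v_j=\varsigma_j\xi_{i_j}$. These are independent uniform signs, and the new label is $\prod_{j\in G}v_j$ times the noise. Given the list and the signs, $G$ is a uniform $k$-subset of the $2k$ positions.

Suppose $h$ of the $v_j$ equal $-1$. Then $\langle\xi,z\rangle=1-h/k$. The size of the intersection of a $k$-set and an $h$-set has the same law whichever of the two is random. Therefore
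$$\mathbb E[y\mid z]=\rho\cdot\frac{\text{coefficient of }u^h\text{ in }(1-u)^k(1+u)^k}{\binom{2k}h}.$$
Because $k$ is even, the fraction equals one for $h\in\{0,2k\}$. It vanishes for odd $h$. For the remaining $h$, its magnitude is
$$\frac{\binom k{h/2}}{\binom{2k}h}\le\frac1{\binom k{h/2}}\le\frac1k\le\frac\delta8,$$
where we used $\binom{2k}h\ge\binom k{h/2}^2$.

The law is thus planted with $\pi=2^{1-2k}$. For fixed $k$ and large $n$, Lemma 5 uses time and samples $n^{C'\sqrt k}$, with $C'$ independent of $k$. ∎

### D.3 Proof of Theorem 4(b)

By padding, assume the secret has length $\ell^3$. Split $\zeta$ and $\alpha$ into $k=\ell^2$ blocks $\zeta_j,\alpha_j\in\mathbb F_2^\ell$. Fix a constant $r$ with $1/(2^r-1)\le\delta/8$, and assume $\ell>r$. Discard samples with a zero block, an event of probability at most $k2^{-\ell}=o(1)$.

For each block, draw a uniform $r$-dimensional subspace $U_j$ containing $\alpha_j$. Every nonzero vector lies in the same number of such subspaces. Hence the $U_j$ are independent and uniform. Given them, the $\alpha_j$ are independent and uniform on $U_j\setminus\{0\}$.

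The conditional mean of $(-1)^{\langle\zeta_j,\alpha_j\rangle}$ is therefore $1$ if $\zeta_j\perp U_j$, and $-1/(2^r-1)$ otherwise. If $h$ blocks are not orthogonal, a parity label has conditional mean $\rho\,(-1/(2^r-1))^h$.

We apply Lemma 5 in dimension $n'=k2^\ell$, with coordinates indexed by pairs $(j,v)$ for $j\le k$ and $v\in\mathbb F_2^\ell$. Set
$$z_{j,v}=\frac{\mathbf 1\{v\perp U_j\}}{n'},\qquad\xi_{j,v}=\frac{n'}k\,\mathbf 1\{v=\zeta_j\}.$$
Then $\|z\|\le1$, $\|\xi\|\le n'$ and $\langle\xi,z\rangle=1-h/k$. Points with $h=0$ are special, and all others are ordinary.

Each block is orthogonal with probability at least $(2^{\ell-r}-1)/(2^\ell-1)\ge2^{-r-1}$. So parity labels yield a planted law with $\pi=2^{-(r+1)k}$, while random labels yield a null law. Lemma 5 distinguishes them in time
$$\big((\ell^22^\ell)^\ell\,2^{(r+1)\ell^2}/\rho\big)^{O(1)}=2^{O(\ell^2)},$$
which is $2^{O(n^{2/3})}$ for secret length $n$. ∎
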